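# A Short Convergence Proof for Multirate Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the non-convex convergence theorem of Vlaar and Leimkuhler for multirate stochastic gradient descent (SGD), with the original constants and for every stepsize. Along the polygon through the iterates, the gradient is a Lipschitz function of time. This yields one three-line inequality, whose time average is the theorem. No auxiliary lemma is needed. The argument also covers any number of time scales. Finally, we show which form of the bound remains valid when the slow stochastic gradient is stored and reused.

## 1. Introduction

Multirate integrators advance different components of a differential equation on different time scales (Rice, 1960; Gear & Wells, 1984). Vlaar & Leimkuhler (2022) applied this principle to neural network training. In their scheme, the gradient for the fast parameters follows the current iterate, while the gradient for the slow parameters is taken at a point that is renewed every $k$ steps. Their main theorem (Theorem 3.3, restated as Theorem B.4) bounds the mean squared gradient along the iterates.

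The original proof first establishes the descent lemma. It then cuts the resulting sum into cycles and estimates three nested quantities. The innermost one is handled by expanding each displacement into gradients, applying a weighted inequality for squared norms, and reducing a double sum to a sum of squares.

We replace these steps by a single integral. At a real time $s$, consider two clocks: the time $s \bmod 1$ since the last step, and the time $s \bmod k$ since the last renewal. The first controls the error of taking a finite step, and the second controls the error of using an old gradient. The constants $1$ and $k^2/3$ in the theorem are the averages of $2(s \bmod 1)$ and $(s \bmod k)^2$.

This paper makes three contributions:

- (Section 3, Appendix A) We prove the theorem from the chain rule, one Lipschitz estimate and the expansion of one square.
- (Section 4.1) We show that the bound is unchanged when each parameter group has its own time scale.
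- (Section 4.2) We adapt the proof to stored slow gradients. The bound then holds in terms of the slow stepsize, and an example shows that it can fail in terms of the fast one.

The proof of the main theorem does not depend on Section 4.

## 2. Background

Let $f:\mathbb{R}^n\to\mathbb{R}$ be a loss with minimizer $\theta^*$, and let $f_x$ be the loss on a sample or minibatch $x$. The samples $x_0,x_1,\dots$ are independent and identically distributed, with $\mathbb{E}\,\nabla f_x(\theta)=\nabla f(\theta)$ for each fixed $\theta$. All norms are Euclidean. Starting from a fixed $\theta^0$, we consider iterations

$$\theta^{t+1}=\theta^t-h\,g_t,\qquad h>0. \tag{1}$$

Such an iteration approximates gradient flow. It is also the exact solution, read at integer times, of the equation $\mathrm{d}\theta=-h\,g_{\lfloor s\rfloor}\,\mathrm{d}s$. We use this second description, because it allows the total change in $f$ to be written as an integral without any remainder term.

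## 3. Convergence of Multirate Training

Section 3.1 specifies the scheme, and Section 3.2 states the theorem.

### 3.1. The Partitioned Scheme

The coordinates are divided into $\ell$ groups, each of which is fast or slow. Subscripts $F$ and $S$ select all fast and all slow coordinates, respectively. The basic case is $\ell=2$. Fix an integer $k\ge1$, and let $\tau=k\lfloor t/k\rfloor$ be the start of the cycle containing $t$. Multirate SGD with linear drift is the iteration (1) with

$$g_t=\big(\nabla_F f_{x_t}(\theta^t),\ \nabla_S f_{x_t}(\theta^\tau)\big). \tag{2}$$

**Sampling.** Eq. (2) is the direction $g_{x_i}(\theta^t)$ in Appendix B of Vlaar & Leimkuhler (2022). They average over the sample $x_i$ with the iterates held fixed, which we make explicit by drawing it at step $t$. Our proof uses this same unbiasedness property and nothing else about the sampling. Section 4.2 treats the case in which the slow block keeps an old sample.

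### 3.2. Convergence Analysis

The hypotheses are those of the original theorem.

**Assumption 3.1.** The function $f$ is continuously differentiable, and $\|\nabla f(\varphi)-\nabla f(\theta)\|\le L\|\varphi-\theta\|$ for all $\theta,\varphi\in\mathbb{R}^n$.

**Assumption 3.2.** Every sample $x$ satisfies $\|\nabla f_x(\theta)\|^2\le M$ for all $\theta\in\mathbb{R}^n$.

**Theorem 3.3** (Vlaar & Leimkuhler, 2022). *Under Assumptions 3.1 and 3.2, for every $h>0$ and every integer $T\ge1$, the scheme (1)–(2) satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb{E}\|\nabla f(\theta^t)\|^2\le\frac{2(f(\theta^0)-f(\theta^*))}{hT}+hLM\ell\left(\frac13hLk^2+1\right). \tag{3}$$

The proof is in Appendix A. The original argument takes $T$ to be a multiple of $k$, which is not needed here.

## 4. Variants of the Scheme

Small changes to the same argument cover two further settings. The results of this section are proved in Appendix B.

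### 4.1. Several Time Scales

**Proposition 4.1.** *Suppose that the $j$th block of $g_t$ is the $j$th block of $\nabla f_{x_t}(\theta^{\tau_j(t)})$, for arbitrary deterministic integers $\tau\le\tau_j(t)\le t$, $j=1,\dots,\ell$. Under Assumptions 3.1 and 3.2, the bound (3) still holds.*

This includes nested time scales whose longest period is $k$.

### 4.2. Stored Slow Gradients

To save computation, an implementation evaluates the slow gradient once per cycle. It therefore keeps the old sample as well as the old point:

$$g_t=\big(\nabla_F f_{x_t}(\theta^t),\ \nabla_S f_{x_\tau}(\theta^\tau)\big). \tag{4}$$

This is Algorithm 1 of Vlaar & Leimkuhler (2022) without momentum. The stepsize parameter of that algorithm is the slow stepsize $H=kh$. For $t>\tau$, the iterate $\theta^t$ depends on $x_\tau$, so one can no longer average over $x_\tau$ with $\theta^t$ held fixed.

**Proposition 4.2.** *Let $T=kN$. Under Assumptions 3.1 and 3.2, consider the iteration (1) with direction (4). The average of $\mathbb{E}\|\nabla f(\theta^t)\|^2$, taken either over all $0\le t<T$ or over $t=0,k,\dots,(N-1)k$, is at most*

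$$\frac{2(f(\theta^0)-f(\theta^*))}{HN}+HLM\ell\left(\frac13HL+1\right). \tag{5}$$

Thus (3) holds for stored gradients, even with $k^2$ replaced by $1$, if $h$ is read as the slow stepsize and an iteration as a whole cycle. In terms of the fast stepsize, (5) is (3) with the final $1$ replaced by $k$. A change of this order is necessary.

**Proposition 4.3.** *There is a problem with $L=M=1$, $\ell=2$ and $\theta^0=\theta^*$ for which the iteration (1) with direction (4) satisfies, whenever $H=kh\le\frac12$,*

$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb{E}\|\nabla f(\theta^t)\|^2\ge\frac H2(1-H)^2\big(1-\sqrt{2H}\big). \tag{6}$$

For this problem the right side of (3) equals $2h(1+hk^2/3)$. The right side of (6) exceeds it for every $k\ge5$ once $h$ is small. For example, $k=5$ and $h=10^{-3}$ give more than $0.00222$ in (6) and less than $0.00202$ in (3). The sampling convention of Section 3.1 therefore cannot be dropped from Theorem 3.3.

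## 5. Related Work

The closest work is Vlaar & Leimkuhler (2022), and we know of no other proof of (3) with its stated constants. Their argument follows the descent-lemma analysis of non-convex SGD (Ghadimi & Lan, 2013). Huo et al. (2018) earlier obtained a bound of the same type for layer-wise delays, under the same two assumptions and with $hL\le1$.

Short general analyses are available for biased gradients (Ajalloeian & Stich, 2020) and for gradients at perturbed iterates (Nadiradze et al., 2020). These do not give (3) as stated: they restrict the stepsize and use an error bound that is uniform in time. Here such a bound leads to $(k-1)^2$ in place of $k^2/3$. The recent analysis of stale block updates by Ilin & Richtárik (2026) also rests on a worst-case displacement bound. To reach (3) by this route, one needs the descent lemma, a separate displacement estimate that tracks the delay, and a summation over the delays. In our proof, one Lipschitz estimate and one integral do all three jobs.

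The individual tools are known. Expanding $\|a-b\|^2$ to compare a gradient with a delayed one is standard (e.g., Lian et al., 2015), and it is equivalent to the use of Young's inequality in the original proof. Integrating along a segment is how the descent lemma is usually proved. The continuous-time view of stochastic iterations goes back to the ODE method (Ljung, 1977). Integrating a differential inequality along an interpolated algorithm is the approach of Vempala & Wibisono (2019) and Balasubramanian et al. (2022) to Langevin sampling. Our contribution is to apply it to the multirate scheme, where it treats step error and staleness together.

## 6. Discussion and Future Work

**Momentum.** Like the original theorem, our results concern SGD without momentum. With momentum, each direction depends on all earlier samples, so the unbiasedness step would need a further correction.

**Dependence on the delay.** We do not claim that the $k^2$ term in (3) is optimal. Finer estimates are known for delayed SGD with small stepsizes (Stich & Karimireddy, 2019). It would be interesting to derive their multirate counterparts from a single integral.

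## 7. Conclusion

The convergence theorem for multirate SGD is the time average of one elementary inequality. This view explains its constants, extends to several time scales, and isolates the one step at which the sampling rule matters.

## Appendix A. Convergence Analysis

**Proof of Theorem 3.3.** Each of the $\ell$ blocks of $g_t$ is part of a sample gradient, so Assumption 3.2 gives $\|g_t\|\le G:=\sqrt{M\ell}$. For real $s\in[0,T]$, write $t=\lfloor s\rfloor$ and $\tau=k\lfloor s/k\rfloor$, and set

$$\theta(s)=\theta^t-h(s-t)g_t,\qquad a_s=\nabla f(\theta(s)).$$

The polygon $\theta(s)$ has speed at most $hG$, so Assumption 3.1 gives

$$\|a_s-a_r\|\le\lambda|s-r|,\qquad \lambda:=hLG. \tag{7}$$

Given $x_0,\dots,x_{t-1}$, the vector $a_t$ is fixed and $g_t$ has mean $b_t:=(a_{t,F},\,a_{\tau,S})$. This mean satisfies $\|a_t-b_t\|\le\|a_t-a_\tau\|\le\lambda(s-\tau)$. Hence

$$\begin{aligned}
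\mathbb{E}\|a_t\|^2&\le 2\,\mathbb{E}[a_t\cdot b_t]+\mathbb{E}\|a_t-b_t\|^2\\
&=2\,\mathbb{E}[a_t\cdot g_t]+\mathbb{E}\|a_t-b_t\|^2\\
&\le 2\,\mathbb{E}[a_s\cdot g_t]+2\lambda G\,(s-t)+\lambda^2(s-\tau)^2 .
\end{aligned}\tag{8}$$

In the first line, the two sides differ by $\mathbb{E}\|b_t\|^2\ge0$. The last line uses (7) and Cauchy–Schwarz to replace $a_t$ by $a_s$.

Now average (8) over $s\in[0,T]$. All integrands are bounded, so averaging commutes with expectation. The left side becomes the left side of (3). On the right:

- By the chain rule, $a_s\cdot g_t=-\frac1h\frac{\mathrm{d}}{\mathrm{d}s}f(\theta(s))$ between integers, so its average is $(f(\theta^0)-f(\theta^T))/(hT)$.
- The function $2(s-t)$ has average $1$ on each step.
- The function $(s-\tau)^2$ has average $k^2/3$ on each full cycle, and less on an unfinished one.

Since $f(\theta^T)\ge f(\theta^*)$, we obtain

$$\frac1T\sum_{t=0}^{T-1}\mathbb{E}\|\nabla f(\theta^t)\|^2\le\frac{2(f(\theta^0)-f(\theta^*))}{hT}+\lambda G+\frac{\lambda^2k^2}{3}.$$

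This is (3), because $\lambda G=hLM\ell$ and $\lambda^2=h^2L^2M\ell$. ∎

## Appendix B. Analysis of the Variants

We keep the notation of Appendix A. The estimates $\|g_t\|\le G$ and (7) hold for both variants.

**Proof of Proposition 4.1.** The conditional mean $b_t$ of $g_t$ now agrees with $a_{\tau_j(t)}$ on the $j$th block. For fixed $t$, let $Q_i$ be the orthogonal projection onto the blocks $j$ with $\tau_j(t)\le i$. Telescoping within each block gives

$$a_t-b_t=\sum_{i=\tau}^{t-1}Q_i(a_{i+1}-a_i).$$

By (7), each summand has norm at most $\lambda$. Thus $\|a_t-b_t\|\le\lambda(s-\tau)$ as before, and the rest of the proof is unchanged. ∎

**Proof of Proposition 4.2.** Keep $b_t=(a_{t,F},a_{\tau,S})$. Conditioning the fast block on $x_0,\dots,x_{t-1}$ and the slow block on $x_0,\dots,x_{\tau-1}$ shows that

$$\mathbb{E}[a_\tau\cdot(b_t-g_t)]=0,\qquad \mathbb{E}[b_t\cdot(b_t-g_t)]=0. \tag{9}$$

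We have $\|a_\tau-b_t\|\le\|a_\tau-a_t\|\le\lambda(s-\tau)$. The first identity in (9) therefore lets us repeat (8) with $a_\tau$ in place of $a_t$:

$$\mathbb{E}\|a_\tau\|^2\le2\,\mathbb{E}[a_s\cdot g_t]+2\lambda G\,(s-\tau)+\lambda^2(s-\tau)^2. \tag{10}$$

The second identity gives

$$\mathbb{E}[a_t\cdot(b_t-g_t)]=\mathbb{E}[(a_t-b_t)\cdot(b_t-g_t)]\le\lambda(t-\tau)\,\mathbb{E}\|(b_t-g_t)_S\|\le\lambda G\,(t-\tau).$$

Here we used that $a_t-b_t$ vanishes on the fast block, and that the conditional variance of $g_{t,S}$ is at most $M\le G^2$. So the second line of (8) now costs at most an extra $2\lambda G(t-\tau)$, and $\mathbb{E}\|a_t\|^2$ is also bounded by the right side of (10).

Average both bounds over $s\in[0,kN]$. Since $2(s-\tau)$ has average $k$, each of the two averages in the statement is at most

$$\frac{2(f(\theta^0)-f(\theta^*))}{hkN}+k\lambda G+\frac{k^2\lambda^2}{3},$$

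which equals (5). ∎

**Proof of Proposition 4.3.** Let $\theta=(\theta_F,\theta_S)\in\mathbb{R}^2$, let $x$ be uniform on $\{-1,1\}$, and put

$$c(z)=\max\{-1,\min\{1,z\}\},\qquad f_x(\theta)=\int_0^{\theta_S}c(2z+x)\,\mathrm{d}z .$$

For $|u|\le1$ we have $c(2u+x)=u+x(1-|u|)$, and for $|u|>1$ we have $c(2u+x)=c(u)$. Hence $f=\mathbb{E}f_x$ has gradient $(0,c(\theta_S))$. The assumptions hold with $L=M=1$, and $\theta^0=0$ is a minimizer.

Let $u_m=\theta_S^{mk}$ and $d_m=c(2u_m+x_{mk})$. If $|u_m|\le1$, then for $0\le j\le k$,

$$\theta_S^{mk+j}=u_m-jh\,d_m=(1-jh)u_m-jh\,x_{mk}(1-|u_m|)\in[-1,1]. \tag{11}$$

By induction, the slow coordinate stays in $[-1,1]$, so $\|\nabla f(\theta^t)\|^2=(\theta_S^t)^2$.

Put $v_m=\mathbb{E}u_m^2$. Since $\mathbb{E}[d_m\mid u_m]=u_m$,

$$v_{m+1}=(1-2H)v_m+H^2\,\mathbb{E}d_m^2 .$$

From $v_0=0$ and $d_m^2\le1$, induction gives $v_m\le H/2$. Consequently,

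$$\mathbb{E}d_m^2=\mathbb{E}\big[u_m^2+(1-|u_m|)^2\big]\ge1-2\sqrt{v_m}\ge1-\sqrt{2H}.$$

The recursion now yields $\liminf_m v_m\ge\frac H2(1-\sqrt{2H})$. Finally, $x_{mk}$ has mean zero and is independent of $u_m$, so (11) gives $\mathbb{E}(\theta_S^{mk+j})^2\ge(1-H)^2v_m$. Averaging over time proves (6). ∎
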